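\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\np}{\mathrm{NP}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\wone}{\mathrm{W[1]}}
\newcommand{\wpp}{\mathrm{W[P]}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\Remove}{\textsc{Remove}}
\newcommand{\Swap}{\textsc{Swap}}
\newcommand{\Op}{\textsc{Op}}

\begin{document}
\title{Approximating the Robustness Radius of Greedy Approval Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The robustness radius of an approval election is the least number of
  approvals that have to be added (or removed) to change the winning
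  committee. Faliszewski, Gawron, and Kusek proved that it is
  $\np$-hard to compute for GreedyCC, GreedyPAV, and Phragm\'en's
  sequential rule. We determine how well it can be approximated in
  polynomial time, in terms of the number $n$ of voters. For five of
  the six combinations of a rule and an operation, ratio
  $\varepsilon n$ is achievable for every fixed $\varepsilon>0$ but,
  unless $\fpt=\wone$, ratio $n/f(n)$ is not achievable for any
  computable, nondecreasing, unbounded $f$. For the sixth one, GreedyCC
  with removals, no ratio polynomial in $n$ is achievable unless
  $\p=\np$. Next, for Phragm\'en and every greedy Thiele rule other
  than approval voting, we prove $\np$-hardness of
  $n^{1-\varepsilon}$-approximation and $\wpp$-completeness with
  respect to the number of operations, even for ballots of bounded size
  (size two for the three rules above). Finally, for greedy Thiele
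  rules we give an exact algorithm that is fixed-parameter tractable in
  the committee size.
\end{abstract}

\section{Introduction}

We ask whether one can efficiently estimate how far an approval election
is from having a different winning committee. Our main examples are
GreedyCC, GreedyPAV, and Phragm\'en, three rules that fill the committee
one seat at a time and run in polynomial time.

The distance in question is the \emph{robustness radius}, defined by
Bredereck et al.~\cite{bre} for ordinal ballots and by Gawron and
Faliszewski~\cite{gf} for approval ones. It counts the additions,
removals, or swaps of single approvals that are needed to change the
result. Faliszewski, Gawron, and Kusek~\cite{fgk22} proved that for each
of the three rules it is $\np$-complete to decide if a given number of
additions (or removals) is enough. The 2026 version of their
work~\cite{fgk26} covers swaps as well. However, $\np$-completeness
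leaves three natural ways out:
\begin{enumerate}
\item Approximation. Someone who decides about a recount may only need
  to know whether the radius is a handful of approvals or a sizable
  fraction of the electorate.
\item Restricting the input to short ballots, or to small numbers of
  operations.
\item Restricting the input to small committees.
\end{enumerate}

\paragraph{Our Contribution.}
We show that, under standard assumptions, the first two ways are closed,
and that the third one works for greedy Thiele rules. Throughout, $n$ is
the number of voters, $m$ is the number of candidates, and $k$ is the
committee size.

Our main result, Theorem~\ref{thm:main}, concerns adding approvals under
all three rules, and removing them under GreedyPAV and Phragm\'en. Here a
finite radius never exceeds $n$, so trying all constant-size
modifications gives ratio $\varepsilon n$ for every fixed
$\varepsilon>0$. We prove that this is optimal: Unless $\fpt=\wone$, no
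polynomial-time algorithm has ratio $n/f(n)$ for a computable,
nondecreasing, unbounded $f$, however slowly it grows. The remaining
problem of~\cite{fgk22}, removing approvals under GreedyCC, is harder
still. Ratio $nm$ is trivial for it, whereas ratios
$(nm)^{1-\varepsilon}$ and $n^c$, for constants $\varepsilon,c>0$, are
impossible unless $\p=\np$ (Theorem~\ref{thm:cc}).

These results use long ballots. A second reduction uses ballots of
bounded size (size two for the three rules), and it applies to all three
operations, to Phragm\'en, and to every greedy Thiele rule other than
approval voting. It shows that it is $\np$-hard to tell elections where
$n^{\varepsilon}$ operations replace all but $k^\varepsilon$ committee
members from those where no $n^{1-\varepsilon}$ voters can replace even
one (Theorem~\ref{thm:gap}). It also gives $\wpp$-completeness for the
parameterization by the number of operations (Theorem~\ref{thm:wp}). In
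contrast, for greedy Thiele rules computing the radius is
fixed-parameter tractable in $k$ (Theorem~\ref{thm:fpt}).

\paragraph{Related Work.}
As far as we know, the $\np$-completeness results of Faliszewski,
Gawron, and Kusek~\cite{fgk22,fgk26} are the strongest ones stated for
these problems so far. We keep the outline of their reductions: A few
operations break ties among auxiliary candidates, all of whom get
elected anyway, and the order of their election decides about a
distinguished candidate. Enlarging the groups of voters in a reduction
of this kind gives polynomial gaps, as we do in
Section~\ref{sec:short}. It does not give Theorem~\ref{thm:main},
because each of the many candidates has a private group of voters, and
such a group is a small part of the electorate.

Janeczko and Faliszewski~\cite{jf} proved that detecting ties is
$\np$-complete for all greedy Thiele rules other than approval voting,
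and fixed-parameter tractable in $k$. As noted in~\cite{fgk26}, their
reduction can be adapted to give $\np$-completeness of the radius
problem for the unit-decreasing greedy Thiele rules (in our notation,
those with $\lambda(2)<1$). From their work we take three ideas:
shifting the weights of a rule by unanimously approved candidates,
copying the distinguished candidate, and branching over the orderings of
the winning committee. Fitzsimmons, Hassan, and Hemaspaandra~\cite{fhh}
showed that sequential rules are $\p$-hard to evaluate. Our second
reduction also makes a rule perform a computation, but one that survives
changes to many ballots.

Boehmer et al.~\cite{bfjk} studied flipping approvals in participatory
budgeting, and obtained $\np$-completeness for Phragm\'en with unit
costs. Misra and Sonar~\cite{ms} showed that the radius problem for the
exact Chamberlin--Courant rule is $\mathrm{W[2]}$-hard with respect to
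$k$. For the related control problems, Yang~\cite{yang} studied the
parameterized complexity under sequential rules, and Schierreich and
Sornat~\cite{ss} studied approximability under greedy budgeting rules.

\section{Preliminaries}

We write $[t]$ for $\{1,\ldots,t\}$, and $\langle x,y\rangle$ for the
inner product modulo $2$ of vectors $x,y\in\{0,1\}^r$. For the classes
$\fpt\subseteq\wone\subseteq\wpp$, see the book of Flum and
Grohe~\cite{fg}.

\subsection{Elections and Greedy Rules}

An election $E=(C,V)$ has $m$ candidates and $n\geq1$ voters, where voter
$v$ casts a ballot $A(v)\subseteq C$. The voters who approve a candidate
are his or her \emph{supporters}. The input lists the ballots one by one,
and includes a committee size $k$, $1\leq k<m$, and a tie-breaking order
over $C$. Each of our rules performs $k$ iterations and selects one new
candidate in each of them, resolving ties by this order.

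A \emph{greedy Thiele rule} is given by a nonincreasing sequence
$1=\lambda(1)\geq\lambda(2)\geq\cdots\geq0$ of rational numbers, with
$\lambda(i)$ computable in time polynomial in $i$. If $S$ is the set of
candidates selected so far, then the \emph{score} of $c\notin S$ is
\[
  \textstyle\sum_{v\colon c\in A(v)}\lambda\bigl(|A(v)\cap S|+1\bigr),
\]
and a candidate with the highest score is selected. Approval voting
(AV), GreedyCC, and GreedyPAV use the sequences $(1,1,1,\ldots)$,
$(1,0,0,\ldots)$, and $(1,\frac12,\frac13,\ldots)$, respectively. For
GreedyCC, we call a voter \emph{covered} if he or she approves a
selected candidate.

Under the \emph{Phragm\'en} rule, the voters earn money at unit rate,
starting from nothing at time $0$. A candidate is selected as soon as
his or her supporters hold one unit of money in total, and then they
spend all of it. If only candidates without supporters remain, they are
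taken in the tie-breaking order. Lackner and Skowron~\cite{ls} discuss
all these rules in depth.

\subsection{Robustness Radius and Its Approximation}

Operation \Add{} inserts one candidate into one ballot, \Remove{} deletes
one, and \Swap{} does both within a single ballot.

\begin{definition}
  Fix a rule $\calR$ and an operation \Op{}. The \emph{\Op{}-radius} of
  an election is the least number of operations of type \Op{} after
  which $\calR$ outputs a different committee, or $\infty$ if this never
  happens. In $\calR$-\Op{}-\textsc{Robustness-Radius} we ask if the
  radius is at most a given budget $B$.
\end{definition}

An algorithm has \emph{ratio} $\alpha$ if, on each input with radius $R$,
it outputs a value between $R$ and $\max(1,\alpha)\cdot R$. Our
algorithms also find the operations, but our lower bounds do not require
this.

\section{Robustness Radius: Approximation Results}\label{sec:main}

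In this section we prove the following two theorems.

\begin{theorem}\label{thm:main}
  Consider the \Add{}-radius for GreedyCC, GreedyPAV, or Phragm\'en, or
  the \Remove{}-radius for GreedyPAV or Phragm\'en.
  \begin{enumerate}
  \item[(a)] For every fixed $\varepsilon>0$, there is a polynomial-time
    algorithm with ratio $\varepsilon n$.
  \item[(b)] Let $f$ be a computable, nondecreasing, unbounded function
    on the positive integers. Unless $\fpt=\wone$, there is no
    polynomial-time algorithm with ratio $n/f(n)$.
  \end{enumerate}
  Part (b) also holds for the \Swap{}-radius for GreedyPAV and
  Phragm\'en.
\end{theorem}

\begin{theorem}\label{thm:cc}
  The \Remove{}-radius for GreedyCC has a polynomial-time algorithm with
  ratio $nm$. Unless $\p=\np$, it has none with ratio
  $(nm)^{1-\varepsilon}$ and none with ratio $n^c$, for any constants
  $\varepsilon,c>0$.
\end{theorem}

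\subsection{The Algorithms}

\begin{proposition}\label{prop:upper}
  For each of the five radii from Theorem~\ref{thm:main}(a), one can in
  polynomial time either find at most $n$ operations that change the
  committee, or conclude that the radius is infinite. The same holds for
  the \Remove{}-radius for GreedyCC, with $nm$ in place of $n$.
\end{proposition}
\begin{proof}
  Let $W$ be the winning committee. In each case we try one
  modification, and we show that if it does not change $W$, then none
  does.

  For \Add{}, let $c$ be the first candidate outside $W$ in the
  tie-breaking order. We add $c$ to all ballots. If $W$ still wins, then
  each of its members was tied with $c$ when selected, so $W$ consists
  of the first $k$ candidates in the order. For GreedyPAV and
  Phragm\'en, induction over the iterations shows that these ties force
  all members of $W$ to be approved unanimously, so $W$ wins after any
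  additions. For GreedyCC, the member selected first is approved
  unanimously. After any additions, the rule starts with the earliest
  unanimously approved candidate, who belongs to $W$. Then all scores
  are zero and the order yields $W$.

  For \Remove{} under GreedyPAV or Phragm\'en, we delete all approvals
  of the member of $W$ who is last in the order. Under GreedyCC, we
  delete all approvals of all members of $W$. In either case, if $W$
  still wins, then the candidates outside $W$ have no supporters and
  follow all of $W$ in the order. No removals can get such a candidate
  selected.
\end{proof}

This gives ratio $nm$ in Theorem~\ref{thm:cc}. For
Theorem~\ref{thm:main}(a), we first try all sequences of at most
$\lceil1/\varepsilon\rceil$ operations. Either we find the radius
exactly, or it exceeds $1/\varepsilon$ and
Proposition~\ref{prop:upper} gives ratio $\varepsilon n$.

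\subsection{The Election}

Our lower bounds start from the following problem.

\begin{definition}
  An instance of \textsc{Agreement} has $b\geq2$ disjoint sets
  $Y_1,\ldots,Y_b$ of $T$ \emph{options} each, an integer $r$ with
  $2^r\leq2bT$, and $K\geq1$ \emph{checks}. A check is a triple
  $(i,j,\pi)$, where $1\leq i<j\leq b$ and
  $\pi\colon Y_i\cup Y_j\to\{0,1\}^r$. A selection
  $(y_1,\ldots,y_b)\in Y_1\times\cdots\times Y_b$ \emph{passes} this
  check if $\pi(y_i)=\pi(y_j)$. We ask if some selection passes all the
  checks.
\end{definition}

This is a restatement of \textsc{Multicolored Clique}, where the vertices
of a graph have $\kappa$ colors and we seek a clique with one vertex of
each color. That problem is $\np$-hard, and $\wone$-hard with respect to
$\kappa$~\cite{fhrv}. As option sets we take the vertices of each color
and the edges between each two colors, duplicating options to equalize
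the sizes. We label the vertices with distinct vectors, and for each
edge set we use two checks to compare the endpoints of the selected edge
with the selected vertices. Thus \textsc{Agreement} is $\np$-hard, and
$\wone$-hard with respect to $b+K$.

We will form an election whose committee contains everyone except a
candidate $p$, unless the rule begins with a selection that passes all
the checks. The difficulty is that the election must withstand a number
of operations that is linear in $n$, with a coefficient that depends on
$b$ and $K$ but not on $T$. So the options cannot have private groups of
supporters. Instead, they share voters, and we compare labels through
inner products, as in the standard randomized equality test~\cite{kn}.
Moreover, no sizable group of voters may be left without new
representatives for long, or else it could be used to elect $p$. For
this reason, every voter will approve a whole class of $T$ candidates.

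Fix one of our three rules and a multiple $L$ of $2^r$ with $L\geq4bT$.
We set
\[
  g=b+3,\qquad u=200gL,\qquad s=10Ku,\qquad M=100g^2s,\qquad
  \Phi=4g^2M.
\]
The candidates are $z$, $p$, and the members of $g$ disjoint
\emph{classes} $X_1,\ldots,X_g$ of size $T$, where $X_j=Y_j$ for
$j\leq b$. The committee size is $k=m-1=gT+1$, and $p$ is last in the
tie-breaking order. The \emph{skeleton} election $E^\circ$ has the
following voters (we define the number $Q\leq 2M/3$ below):
\begin{enumerate}
\item For each $j\in[g]$, there are $2M+(g-j)s$ \emph{class voters} who
  approve all of $X_j$. If $j>b$, then $M$ of them also approve $z$, and
  $Q$ other ones also approve $p$.
\item For each check $(i,j,\pi)$, each $x\in\{0,1\}^r$, and each pair of
  bits $(a,a')$, there are $u/2^r$ \emph{check voters}. They approve all
  of $X_{b+1}$, the options $y\in Y_i$ with $\langle x,\pi(y)\rangle=a$,
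  and the options $y'\in Y_j$ with $\langle x,\pi(y')\rangle=a'$. If
  $a=a'$, then they also approve $p$.
\item For Phragm\'en only, there are $L+\Phi^2/L$ \emph{pool voters}, who
  approve all the candidates.
\end{enumerate}
There are $4Ku$ check voters and at most $3gM$ voters outside the pool.
Hence
\begin{equation}\label{eq:size}
  L\leq n\leq\Lambda L,\qquad\text{where $\Lambda$ is a fixed polynomial
    in $b$ and $K$.}
\end{equation}

Consider a check $(i,j,\pi)$ and options $y\in Y_i$ and $y'\in Y_j$. A
voter of this check has \emph{pattern} $11$, $10$, $01$, or $00$,
depending on whether he or she approves $y$ and whether he or she
approves $y'$.
\begin{enumerate}
\item[(C1)] Each pattern occurs for exactly $u$ voters of the check.
\item[(C2)] Among the $2u$ voters of the check who approve $p$, patterns
  $11$ and $00$ occur $u$ times each if $\pi(y)=\pi(y')$. Otherwise, all
  four patterns occur $u/2$ times each.
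\end{enumerate}
Indeed, for each $x$ the four pairs $(a,a')$ give the four patterns. The
two pairs with $a=a'$ give $11$ and $00$ if
$\langle x,\pi(y)\rangle=\langle x,\pi(y')\rangle$, and give $10$ and
$01$ otherwise. For distinct labels, this equality holds for exactly half
of the vectors $x$.

\paragraph{Weights and Ideal Scores.}
We number the iterations from $0$. Given the candidates selected before
iteration $t$, we define the \emph{weight} of a ballot in this iteration
as follows. For GreedyCC and GreedyPAV it is $\lambda(i+1)$, where $i$ is
the number of selected candidates on the ballot. For Phragm\'en it is
$t-t'$, where $t'$ is the last iteration that selected a candidate on the
ballot ($t'=-1$ if there was none). The \emph{ideal score} of a candidate
is the total weight of those ballots of $E^\circ$, outside the pool, that
contain him or her. Note that ideal scores refer to the ballots of
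$E^\circ$ even if the rule runs on a modified election.

For $t\in[g]$, let $(\alpha_t,\beta_t)$ be $(1,0)$ for GreedyCC,
$(1,\frac12)$ for GreedyPAV, and $(t+1,t)$ for Phragm\'en. In iteration
$t$, a ballot without selected candidates has weight $\alpha_t$. Every
other ballot has weight at most $\beta_t$, with equality if its only
selected candidate comes from iteration $0$. We have
$1\leq\alpha_t\leq g+1$ and $\alpha_t-\beta_t\geq\frac12$.

\paragraph{Choosing $Q$.}
Suppose that iterations $0,\ldots,b$ select $z,y_1,\ldots,y_b$, where
$y_t\in Y_t$. Consider iteration $b+1$, and write $\alpha=\alpha_{b+1}$
and $\beta=\beta_{b+1}$. The weight of a voter of check $(i,j,\pi)$
depends only on his or her pattern for $y_i$ and $y_j$. We denote the
four values by $w_{11},w_{10},w_{01},w_{00}$. The difference
\[
  \gamma=w_{11}+w_{00}-w_{10}-w_{01}
\]
equals $1$ for GreedyCC, $\frac13$ for GreedyPAV, and $i+1$ for
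Phragm\'en. By (C2), a passed check contributes $u(w_{11}+w_{00})$ to the
ideal score of $p$, and a failed one contributes less by
$u\gamma/2\geq u/6$. Let $\chi^*$ be the sum of the values
$u(w_{11}+w_{00})$ over all checks, and let $\chi$ be the total weight of
the check voters. By (C1), $\chi$ does not depend on the selection, and
$0\leq\chi^*\leq\chi\leq4Ku\alpha$. Each member of $X_{b+1}$ has ideal
score
\[
  \theta=(\alpha+\beta)M+2s\alpha+\chi .
\]
We let $Q$ be the least integer with $3Q\alpha+\chi^*\geq\theta+u/20$.
Since $u/20+3\alpha-u/6\leq-u/20$, we obtain the following property.
\begin{enumerate}
\item[(C3)] In iteration $b+1$, the ideal score of $p$ is at least
  $\theta+u/20$ if $(y_1,\ldots,y_b)$ passes all the checks, and is at
  most $\theta-u/20$ otherwise.
\end{enumerate}
Outside the pool, $p$ has $3Q+2Ku$ supporters. With
$\rho=\beta/\alpha\leq1-1/g$, the choice of $Q$ gives
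\begin{equation}\label{eq:Q}
  3Q\geq(1+\rho)M\qquad\text{and}\qquad
  3Q+2Ku\leq(1+\rho)M+3s\leq2M-s .
\end{equation}
In particular, $Q\leq 2M/3$, and for GreedyPAV and Phragm\'en we have
$Q\geq M/2$.

\subsection{The Rules on a Perturbed Election}

\begin{lemma}\label{lem:run}
  Let $E'$ be obtained from $E^\circ$ by at most $L$ additions and
  removals in total (for GreedyCC, by additions only). On $E'$, the rule
  selects $z$ in iteration $0$, and some $y_t\in Y_t$ in each iteration
  $t\in[b]$. The committee contains $p$ if and only if
  $(y_1,\ldots,y_b)$ passes all the checks.
\end{lemma}
\begin{proof}
  We call a sequence of selected candidates \emph{cyclic} if it is empty
  or consists of $z$ followed by members of
  $X_1,X_2,\ldots,X_g,X_1,X_2,\ldots$, in this order.

  \emph{Step 1: Ideal scores predict the rule.} We claim that the
  following holds in each iteration before which the selected sequence
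  is cyclic:
  \begin{enumerate}
  \item[$(*)$] A candidate is not selected if some remaining candidate
    has ideal score higher by at least $u/20=10gL$.
  \end{enumerate}
  For GreedyCC and GreedyPAV, each of the at most $L$ modified voters
  contributes between $0$ and $1$ to any score. So scores differ from
  ideal scores by at most $L$, and $(*)$ follows.

  Consider Phragm\'en. In $E^\circ$, every voter approves a whole class.
  In a cyclic sequence, any $(e+1)g$ consecutive iterations after
  iteration $0$ select $e+1$ members of this class. Thus a ballot that
  underwent $e$ operations has weight at most $(e+1)g+1$, which for
  $e\geq1$ is at most $3ge$. Let $n_1\geq\Phi^2/L$ be the number of
  unmodified pool voters. In the current iteration and in all the earlier
  ones, the other ballots of $E'$ have total weight at most
  $(g+1)\cdot3gM+3gL\leq\Phi$.

  Let us rescale time and money so that a candidate costs $n_1$. An
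  iteration lasts from the previous purchase (or time $0$) until its own
  purchase. It lasts at most one unit of time, because the unmodified
  pool voters could then pay on their own. So, at the moment of a
  purchase, each voter's money is at most his or her weight. As the
  unmodified pool voters start each iteration with no money, it follows
  that each iteration lasts at least $1-\Phi/n_1\geq1-L/\Phi$. Hence each
  voter's money is at least $1-L/\Phi$ times his or her weight.

  Now consider the money of a candidate's supporters at the moment of
  the purchase, and omit the unmodified pool voters, who support
  everyone. Replacing money by weights changes this sum by at most $L$.
  Passing from the result to the ideal score changes it by at most $3ge$
  for each ballot with $e\geq1$ operations, so by at most $3gL$ in total.
  The selected candidate's supporters have the most money, so his or her
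  ideal score is within $8gL$ of the highest one. This proves~$(*)$.

  \emph{Step 2: The first cycle.} In iteration $0$, the ideal score of
  $z$ is $3M$ and all the other ones are at most $2M+gs$, so $z$ is
  selected. Let $t\in[g]$ and suppose that the sequence so far is cyclic.
  Put $\tau_t=2\alpha_tM$ if $t\leq b$, and $\tau_t=(\alpha_t+\beta_t)M$
  if $t>b$. The ideal score of a remaining member of $X_j$ is
  \begin{align*}
    &\text{at least }\ \tau_t+\alpha_t(g-t)s
      &&\text{if } j=t,\\
    &\text{at most }\ \tau_t+\alpha_t\bigl((g-t-1)s+4Ku\bigr)
      &&\text{if } j>t,\\
    &\text{at most }\ 2\beta_tM+\alpha_tgs\leq\tau_t-M/2+(g+1)gs
      &&\text{if } j<t.
  \end{align*}
  So the members of $X_t$ lead those of the other classes by at least
  $s/2$, and iteration $t$ selects either a member of $X_t$ or $p$. For
  $t\leq b$ it does not select $p$, whose ideal score is at most
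  $\tau_t-s$ by~\eqref{eq:Q}. By (C3), iteration $b+1$ selects $p$
  exactly if all the checks are passed.

  \emph{Step 3: The remaining iterations.} Suppose that a check fails, so
  iteration $b+1$ selects a member of $X_{b+1}$. We show that $p$ is
  never selected.

  Under GreedyCC, in iterations $t\in\{b+2,b+3\}$ the ideal score of $p$
  is at most $2Q\leq\frac23M+2s$, whereas $\tau_t=M$. By Step~2, these
  iterations select members of $X_{b+2}$ and $X_{b+3}$. As no approvals
  were removed, all the voters are now covered. From then on all scores
  are zero, and $p$ is last in the tie-breaking order.

  Under GreedyPAV, consider any later iteration before which $p$ has not
  been selected. Take a class with the fewest selected members, and let
  $J$ be their number. The committee is not full, so this class has a
  remaining member $c$, whose ideal score is at least
  $\frac{M}{J+1}+\frac{M}{J+2}$. All ballots of $E^\circ$ have weight at
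  most $\frac1{J+1}$. If $J\geq1$, then the ideal score of $c$ is at
  least $\frac{5M}{3(J+1)}$ and, by~\eqref{eq:Q}, that of $p$ is at most
  $\frac{1.5M+3s}{J+1}$. If $J=0$, then the former is at least $1.5M$.
  The latter is then at most $1.5M+3s-Q/2\leq1.25M+3s$, because the class
  voters of $X_{b+1}$ have weight at most $\frac12$. In both cases $c$
  leads $p$ by at least
  \[
    \frac{M/6-3s}{J+1}>\frac{4L}{J+1}.
  \]
  A ballot that underwent $e\geq1$ operations contains at least
  $\max(J-e,0)$ selected candidates, so its weight is at most
  $\frac{e+1}{J+1}\leq\frac{2e}{J+1}$. Thus each score differs from the
  ideal one by at most $\frac{2L}{J+1}$, and $p$ is not selected.

  Under Phragm\'en, we show that the sequence stays cyclic until the
  committee is full. In iterations $t\in\{b+2,b+3\}$, the $Q$ class
  voters of $X_{b+1}$ who approve $p$ have weight at most $2$. Since
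  $t\geq4$ and $Q\geq M/2$, the ideal score of $p$ is at most
  $2M(t+1)-Q(t-1)\leq\tau_t-M/2$, and Step~2 applies. Now let
  $g<t\leq gT$. All weights in $E^\circ$ are at most $g$. The class that
  is next in the cycle has a remaining member. Its class voters have
  weight exactly $g$, so this member has ideal score at least $2Mg$. All
  the other class voters have weight at most $g-1$. Hence the members of
  the other classes have ideal scores at most $2M(g-1)+g^2s$. Finally,
  $p$ has at most $2M$ supporters outside the pool, and at least
  $2Q\geq M$ of them have weight at most $g-1$. So the ideal score of $p$
  is at most $2Mg-M$. By~$(*)$, the sequence remains cyclic.
\end{proof}

\subsection{The Lower Bounds}

Call a class voter of $X_g$ \emph{plain} if his or her ballot is exactly
$X_g$. There are at least $M/3$ plain voters in $E^\circ$. We obtain
election $E$ from $E^\circ$ by choosing a different plain voter for each
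option $y$, and adding $z$ and $y$ to his or her ballot. We call this
voter the \emph{trigger} of $y$.

\begin{lemma}\label{lem:gap}
  Consider a rule and an operation covered by
  Theorem~\ref{thm:main}(b). If we start from a no-instance of
  \textsc{Agreement}, then $p$ is not selected in $E$ and the radius of
  $E$ exceeds $L/4$. If we start from a yes-instance, then $p$ is
  selected in $E$ or the radius of $E$ is at most $b$.
\end{lemma}
\begin{proof}
  Election $E$ differs from $E^\circ$ by $2bT\leq L/2$ additions, and a
  swap amounts to one addition and one removal. So Lemma~\ref{lem:run}
  applies to each election obtained from $E$ by at most $L/4$ operations.
  This gives the first claim.

  Let $(y_1^*,\ldots,y_b^*)$ pass all the checks. We perform one
  operation for each $t\in[b]$ (note that $b\leq L/4$). For \Remove{}, we
  delete $z$ from the ballot of the trigger of $y_t^*$. For \Add{}, we
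  add $y_t^*$ to the ballot of a so-far unmodified plain voter. For
  \Swap{}, we do the same at the expense of a member of $X_g$.

  By Lemma~\ref{lem:run}, iteration $t\in[b]$ selects a member of $Y_t$.
  Let us compare these members. A voter's contribution to a score (for
  Phragm\'en, his or her money) depends only on which of the selected
  candidates he or she approves. The members of $Y_t$ share the class
  voters of $X_t$ and the pool voters. By (C1), in each check that
  involves $Y_t$ each of them has $2u$ supporters and, if an option from
  the other set of this check is already selected, exactly $u$ of these
  supporters approve it. They approve no other selected candidates.
  Finally, each member of $Y_t$ has a trigger, whose ballot in $E$
  contains one selected candidate, $z$.

  So all members of $Y_t$ would be tied were it not for our operation,
  which strictly favors $y_t^*$. Indeed, it either gives $y_t^*$ an extra
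  supporter who approves no selected candidate, or it turns the trigger
  of $y_t^*$ into such a voter. Thus the rule selects
  $y_1^*,\ldots,y_b^*$ and, by Lemma~\ref{lem:run}, also $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  Suppose that there is a polynomial-time algorithm with ratio $n/f(n)$.
  Given an instance of \textsc{Agreement}, we find the least $L_0$ with
  $f(L_0)\geq4b\Lambda$, for $\Lambda$ from~\eqref{eq:size}. This is a
  computable function of $b$ and $K$. We form $E$, taking as $L$ the
  least multiple of $2^r$ that is at least $\max(L_0,4bT)$.
  By~\eqref{eq:size},
  \[
    \max\Bigl(1,\frac{n}{f(n)}\Bigr)\leq
    \max\Bigl(1,\frac{\Lambda L}{f(L_0)}\Bigr)\leq\frac{L}{4b}.
  \]
  By Lemma~\ref{lem:gap}, we have a yes-instance if and only if $p$ is
  selected in $E$ or the algorithm outputs at most $L/4$. So
  \textsc{Agreement} is fixed-parameter tractable in $b+K$, and
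  $\fpt=\wone$.
\end{proof}

Under GreedyCC, copying a candidate protects him or her against removals
at no cost in the number of voters. This leads to the second theorem.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cc}]
  Take election $E$ for GreedyCC, with the least admissible $L$, and an
  integer $N\geq b$. We form $\widehat E$ by making two changes. First,
  the $3M$ voters who approve $z$ in $E^\circ$ now approve $z$ only.
  Second, each member of $X_1\cup\cdots\cup X_g$ is replaced by $N+1$
  copies with the same supporters. Again $k=m-1$ and $p$ is last in the
  order. The number of voters is polynomial in the size of the
  \textsc{Agreement} instance and does not depend on $N$, whereas
  $m\leq3gTN$.

  Remove at most $N$ approvals from $\widehat E$. Each copied candidate
  $x$ keeps an intact copy. Once any copy of $x$ is selected, all voters
  who support the copies of $x$ in $\widehat E$ are covered. This is
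  clear if an intact copy has been selected. Otherwise, the selected copy
  had a subset of the supporters of an intact one and at least the same
  score, so they had the same uncovered supporters.

  Let us disregard the iteration that selects $z$, whenever it occurs,
  and number the other ones from $1$. We compute ideal scores as if $z$
  came first, treating each copy as its original. By the preceding
  paragraph, until $p$ is selected, a voter who does not approve $z$ in
  $\widehat E$ is uncovered exactly if his or her ballot in $E^\circ$ has
  weight $1$. The voters who approve only $z$ contribute neither to the
  scores nor to the ideal scores of other candidates. This leaves the
  $bT$ triggers. So each candidate other than $z$ has score at most his
  or her ideal score plus $bT$, and each intact one has score at least
  his or her ideal score minus $bT$. As $2bT<u/20$, the comparisons from
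  Steps~2 and~3 of the proof of Lemma~\ref{lem:run} apply, with an intact
  copy of a member of $X_t$ serving as the leading candidate in
  iteration~$t$.

  For a no-instance, it follows that iterations $1,\ldots,g$ select
  copies of members of $X_1,\ldots,X_g$. Then all supporters of $p$ are
  covered, and $p$ is never selected. So $p$ is not selected in
  $\widehat E$, and the radius exceeds $N$. For a yes-instance, the $b$
  removals from Lemma~\ref{lem:gap} make the rule select $z$, then copies
  of $y_1^*,\ldots,y_b^*$, and then, by (C3), the intact candidate $p$.
  So $p$ is selected in $\widehat E$ or the radius is at most $b$.

  Thus any polynomial-time algorithm with ratio at most $N/b$ solves
  \textsc{Agreement}, provided that $N$ is polynomially bounded. For
  ratio $n^c$ we take $N=bn^{\lceil c\rceil}$, and for ratio
  $(nm)^{1-\varepsilon}$ we take $N=(3gTnb)^{\lceil1/\varepsilon\rceil}$.
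\end{proof}

\section{Robustness Radius: Short Ballots and Small Budgets}\label{sec:short}

In this section, $\calR$ is Phragm\'en or any greedy Thiele rule other
than AV. In the latter case, let $q$ be the largest integer with
$\lambda(q)=1$, and let $\mu=1-\lambda(q+1)\in(0,1]$. For Phragm\'en, let
$q=\mu=1$. In particular, $q=1$ for the three rules of the previous
section.

\begin{theorem}\label{thm:gap}
  For every fixed $\varepsilon\in(0,1)$, it is $\np$-hard to distinguish
  the following two cases for $\calR$, even if each voter approves at
  most $q+1$ candidates:
  \begin{enumerate}
  \item For each of \Add{}, \Remove{}, and \Swap{}, at most
    $n^\varepsilon$ operations of this type suffice to replace at least
    $k-k^\varepsilon$ committee members.
  \item The committee stays the same whenever at most
    $n^{1-\varepsilon}$ ballots are rewritten arbitrarily.
  \end{enumerate}
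  Consequently, for every fixed $\varepsilon>0$, each of the three radii
  is $\np$-hard to approximate with ratio $n^{1-\varepsilon}$ on such
  elections.
\end{theorem}

\begin{theorem}\label{thm:wp}
  For each of the three operations,
  $\calR$-\Op{}-\textsc{Robustness-Radius} is $\wpp$-complete with
  respect to the budget $B$. Moreover, for every computable $f$ with
  $f(B)\geq B$, it is $\wpp$-hard to distinguish radius at most $B$ from
  radius greater than $f(B)$. Both claims hold even if each voter
  approves at most $q+1$ candidates.
\end{theorem}

The bound $q+1$ cannot be lowered in general. On ballots of size at most
$q$, rule $\calR$ coincides with AV, and so its \Remove{}-radius is easy
to compute.

\begin{definition}
  In \textsc{Circuit Selection} we are given a Boolean circuit of NOR
  gates (of any positive fan-in), whose inputs are partitioned into
  nonempty groups $Y_1,\ldots,Y_b$. We ask if one can make the output
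  true by setting exactly one input in each group to true.
\end{definition}

Deciding if a circuit has a satisfying assignment with exactly $b$ true
inputs is $\np$-hard, and $\wpp$-complete with respect to $b$~\cite{fg}.
Both hardness results carry over to \textsc{Circuit Selection}: We take
$b$ copies of the set of inputs, replace each original input by the
disjunction of its copies, require that no two copies of the same input
are true, and rewrite everything with NOR gates. By adding one more
group, of size two, we may assume that there is an input $y_0$ whose
choice always makes the output false.

Our reduction makes $\calR$ build a maximal independent set greedily, in
an order that can be influenced only among the inputs. That this process
evaluates circuits is a classic fact, which goes back to
Cook~\cite{cook}.

\paragraph{The Election.}
All the numbers below are defined anew. Let $h$ be a positive integer.
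The \emph{ordinary} candidates are $z$, the \emph{nodes} of the circuit
(its inputs and gates), and $d_1,p_1,\ldots,d_h,p_h$. Let $\Delta$ be
their number. The depth of an input is $1$, and the depth of a gate is
one more than the largest depth of its arguments. Let $H$ be the largest
depth of a node. We give depth $0$ to $z$, depth $H+1$ to each $d_i$, and
depth $H+2$ to each $p_i$. For an integer $L\geq\Delta$, we set
\[
  w=\lceil(H+3)/\mu\rceil,\qquad D=H+3+2\Delta w,\qquad M=20D^2,\qquad
  U=20L .
\]
We put a \emph{link} of strength $w$ between each two inputs from the
same group, between each gate and each of its arguments, and between the
output node and each $d_i$. We also put a link of strength $\Delta w$
between $d_i$ and $p_i$, for each $i\in[h]$. The links at any one
candidate have total strength at most $2\Delta w$. Election $E$ has the
following voters:
\begin{enumerate}
\item For each link of strength $a$, there are $aU$ voters who approve
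  its two ends.
\item Each ordinary candidate $c$ has \emph{private} voters, who approve
  $c$ alone. Their number is such that $c$ has $(M-\depth(c))U$
  supporters in these first two groups. In particular, it is at least
  $U$.
\item For each input $y$, there is one \emph{trigger}, who approves $z$
  and $y$.
\end{enumerate}
Finally, we add $q-1$ \emph{universal} candidates to all the ballots. The
committee size is $k=m-h$, and $y_0$ is first in the tie-breaking order.
Each ballot has at most $q+1$ candidates, and $L\leq n\leq21\Delta ML$.

In a given iteration, the \emph{nominal score} of a remaining ordinary
candidate $c$ is
\[
  \nu(c)=M-\depth(c)-\mu\cdot(\text{total strength of the links from $c$
    to selected candidates}).
\]
Note that $M-D+1\leq\nu(c)\leq M$.

\begin{lemma}\label{lem:nominal}
  Let $E'$ be obtained from $E$ by rewriting at most $L$ ballots. On
  $E'$, rule $\calR$ first selects the universal candidates. Afterward,
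  it never selects a candidate $c$ if there is a remaining candidate $c'$
  with $\nu(c')\geq\nu(c)+1$.
\end{lemma}
\begin{proof}
  Call the triggers and the voters with rewritten ballots
  \emph{irregular}. There are at most $2L$ of them.

  Consider a greedy Thiele rule. In the first $q-1$ iterations, the score
  of a candidate is the number of his or her supporters. This is at least
  $n-L\geq MU+U-L$ for a universal candidate and at most $MU+2L$ for an
  ordinary one, so the universal candidates are selected. From then on, a
  regular supporter of $c$ contributes $1-\mu$ if he or she approves a
  selected ordinary candidate, and $1$ otherwise. So the score of $c$
  differs from $U\nu(c)$ by at most $2L<U/2$, which proves the claim.

  For Phragm\'en, we show by induction that all purchases happen in the
  time interval
  \[
    I=\Bigl[\frac1{(M+D)U},\ \frac1{(M-D)U}\Bigr].
  \]
  Let $\ell_v$ be the time of the last payment of voter $v$, or $0$ if
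  there was none. For a remaining candidate $c$, let $F_c(x)$ be the sum
  of $x-\ell_v$ over the supporters $v$ of $c$. This function is
  increasing. Let $x_c$ be the solution of $F_c(x)=1$. The next purchase
  is of a candidate with the smallest $x_c$, at time $x_c$.

  Fix $x\in I$. Each regular supporter of $c$ who has not paid yet
  contributes $x$ to $F_c(x)$, and their number is within $L$ of
  $U\nu(c)$. There are at most $DU$ other regular supporters. For each of
  them $\ell_v\in I$, so $|x-\ell_v|\leq2Dx/(M-D)$. For an irregular
  supporter, $|x-\ell_v|\leq2x$. Altogether,
  \[
    \Bigl|\frac{F_c(x)}{x}-U\nu(c)\Bigr|\leq
    L+\frac{2D^2U}{M-D}+4L\leq\frac U4+\frac{2U}{19}<\frac U2 .
  \]
  Both points $1/\bigl(U(\nu(c)\pm\frac12)\bigr)$ belong to $I$. By the
  above, $F_c$ is below $1$ at the smaller one and above $1$ at the
  larger one. Hence $x_c\in I$ and $|1/x_c-U\nu(c)|<U/2$. This completes
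  the induction and proves the claim.
\end{proof}

Let $W_d$ consist of all candidates except $p_1,\ldots,p_h$, and let
$W_p$ consist of all candidates except $d_1,\ldots,d_h$.

\begin{lemma}\label{lem:circuit}
  The winning committee of $E$ is $W_d$. For a no-instance of
  \textsc{Circuit Selection}, it remains $W_d$ after rewriting any $L$
  ballots. For a yes-instance, $b$ operations of any one of the three
  types suffice to change it to $W_p$.
\end{lemma}
\begin{proof}
  Let $E'$ be as in Lemma~\ref{lem:nominal}. Call a remaining ordinary
  candidate \emph{free} if he or she has no link to a selected one. A
  free candidate $c$ has nominal score $M-\depth(c)\geq M-H-2$, and any
  other one has at most $M-\mu w\leq M-H-3$. So, after the universal
  candidates, the rule selects free candidates of the smallest depth for
  as long as there are any. We call this the first phase.

  The first phase selects $z$ and then exactly one input from each group.
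  Regard these inputs as true. Apart from its arguments, a gate is linked
  only to deeper candidates. So it is selected in the first phase exactly
  if none of its arguments is. By induction on depth, this happens
  exactly if the gate evaluates to true. In the same way, the first phase
  selects all the $p_i$ and no $d_i$ if the output is true, and all the
  $d_i$ and no $p_i$ otherwise.

  From then on, each remaining node has nominal score at least
  $M-H-\mu\Delta w$, and each remaining $d_i$ or $p_i$ has at most
  $M-H-1-\mu\Delta w$. So the remaining nodes are selected, and they fill
  the committee. Thus the committee is $W_p$ if the inputs selected in
  the first phase make the output true, and is $W_d$ otherwise. This
  settles the no-instances.

  Consider the run on $E$ and the iteration in which the first input from
  a group $Y_j$ is selected. The ordinary candidates selected so far are
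  $z$ and inputs from other groups. Each member of $Y_j$ has $(M-1)U$
  supporters who approve none of them, and a trigger who approves only
  $z$ among them. So all members of $Y_j$ are tied. In particular, $y_0$
  is chosen from its group, and $W_d$ wins in $E$.

  Finally, suppose that inputs $y_1^*,\ldots,y_b^*$ make the output true.
  For \Remove{}, we delete $z$ from the ballots of their triggers. For
  \Add{}, we add them to the ballots of $b$ distinct private voters of
  $p_1$, one to each. For \Swap{}, we do the same at the expense of
  $p_1$. In the comparison above, $y_j^*$ now has an extra supporter who
  approves no selected ordinary candidate, or its trigger has become such
  a voter. Either change breaks the tie strictly in favor of $y_j^*$. As
  $b\leq L$, the committee is $W_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
  The number $k_0=k-h$ is the number of nodes plus $q$, so it does not
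  depend on $h$. We take $h=k_0^{\lceil1/\varepsilon\rceil}$ and
  $L=(21\Delta M)^{\lceil1/\varepsilon\rceil}$. The election has
  polynomial size. We have $h\geq k-k^\varepsilon$,
  $b\leq L^\varepsilon\leq n^\varepsilon$, and
  $n^{1-\varepsilon}\leq21\Delta M\cdot L^{1-\varepsilon}\leq L$. As
  $W_d$ and $W_p$ differ in $h$ members, Lemma~\ref{lem:circuit} gives
  the two cases. An algorithm with ratio $n^{1-2\varepsilon}$ would
  distinguish them, and $\varepsilon$ can be arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
  For hardness, we apply Lemma~\ref{lem:circuit} with $h=1$, $B=b$, and
  $L=\max(\Delta,f(b))$. For membership, we guess the operations using
  $O(B\log(nm))$ nondeterministic bits and compare the two committees in
  polynomial time. Problems with such algorithms belong to
  $\wpp$~\cite{fg}.
\end{proof}

\section{Robustness Radius: Small Committees}

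Both our reductions use large committees. For greedy Thiele rules this is
unavoidable. We combine the branching of Janeczko and
Faliszewski~\cite{jf} with integer programming over voter types, a
standard tool for bribery problems (see, e.g., \cite{fst}).

\begin{theorem}\label{thm:fpt}
  For every greedy Thiele rule and each of the three operations,
  computing the radius is fixed-parameter tractable with respect to the
  committee size.
\end{theorem}
\begin{proof}
  Let $W$ be the winning committee. A \emph{scenario} is a sequence
  $c_1,\ldots,c_j$ of $j\leq k$ distinct candidates such that
  $c_1,\ldots,c_{j-1}\in W$ and $c_j\notin W$. Put $Z=W\cup\{c_j\}$. An
  election \emph{realizes} the scenario if for each $i\in[j]$, given that
  $c_1,\ldots,c_{i-1}$ are selected, $c_i$ beats every member of
  $Z\setminus\{c_1,\ldots,c_i\}$, by score or by tie-breaking.

  A modified election has a committee other than $W$ if and only if it
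  realizes some scenario. Indeed, if the committee changes, then the run
  up to the first candidate outside $W$ is such a scenario. Conversely,
  suppose that a scenario is realized and the rule selects only members
  of $W$. By induction, it starts with $c_1,\ldots,c_{j-1}$. But then
  $c_j$ beats all the remaining members of $W$, a contradiction.

  There are $O(m\cdot k!)$ scenarios, so it suffices to find the cheapest
  way to realize a given one. Only the intersections of the ballots with
  $Z$ matter for this. The \emph{type} of a voter consists of the set
  $S=A(v)\cap Z$ and of the numbers of approved and of nonapproved
  candidates outside $Z$, both capped at $k+1$. The type determines the
  cost of turning $S$ into a set $S'\subseteq Z$. For \Add{} it is
  $|S'\setminus S|$, provided that $S\subseteq S'$. For \Remove{} it is
  $|S\setminus S'|$, provided that $S'\subseteq S$. For \Swap{} it is the
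  larger of these two numbers, provided that outside $Z$ the voter has at
  least $|S'|-|S|$ approved candidates and at least $|S|-|S'|$
  nonapproved ones. In all other cases the change is impossible.

  For each type and each possible $S'$, we introduce a nonnegative integer
  variable that counts the voters of this type who end up with $S'$. The
  variables of a type must sum up to the number of its voters. The total
  cost and all the scores in the scenario are linear in these variables.
  After we multiply the scores by a common denominator of
  $\lambda(1),\ldots,\lambda(k)$, each comparison says that a difference
  of two scores is at least $0$ or at least $1$, depending on the
  tie-breaking order. We obtain an integer linear program with at most
  $4^{k+1}(k+2)^2$ variables. By Lenstra's theorem~\cite{len}, solving it
  is fixed-parameter tractable in the number of variables.
\end{proof}

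\section{Summary}

We have strengthened the $\np$-completeness results of Faliszewski,
Gawron, and Kusek to tight inapproximability results. For adding and for
removing approvals under GreedyCC, GreedyPAV, and Phragm\'en, the
elementary algorithms of Section~\ref{sec:main} are essentially optimal
unless $\fpt=\wone$. Ratio $n^{1-\varepsilon}$ is $\np$-hard to achieve
even for ballots of bounded size, under Phragm\'en and all greedy Thiele
rules other than AV, whereas small committees make the problem tractable
for greedy Thiele rules. We leave open the exact approximability of the
\Swap{}-radius, and whether the radius for Phragm\'en is fixed-parameter
tractable in the committee size.

\end{document}
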